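\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}

\begin{document}

\title{Minimum Buffer and Delay of Deflection-Compensated Birkhoff-von-Neumann Switches under Uniform Bursty Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Birkhoff-von-Neumann (BvN) switch can absorb bursts by deflecting overflow packets over idle virtual circuits. For independent and identical on-off sources, Zhang et al. estimated the virtual output queue (VOQ) size $\dot K$ that gives 100\% throughput, using a fluid model with ideal deflection and constant aggregate flows. We remove these approximations and determine, for a large number of ports $N$, the optimal size over all causal deflection rules and all traffic-independent schedules. The threshold is a closed-form quantity $K^*$. It is smaller than $\dot K$ whenever $\dot K>0$, and $K^*/\dot K\to\ln2$ in heavy traffic if the peak-to-average ratio stays away from one. At fixed load and burst size, a new rule with VOQ size $\lceil K^*\rceil+6$ and no throttle buffer has a loss probability exponentially small in $N$. The rule deflects each packet at most once and requires signaling between inputs and outputs. If the VOQ size stays a fixed amount below $K^*-2$, no rule has vanishing loss unless its throttle buffer grows linearly in $N$. For the same sources, we also find the optimal trade-off between the two buffers and the minimum mean delay, to leading order in the burst scale.
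\end{abstract}

\section{Introduction}\label{intro}
\IEEEPARstart{A}{n} input-queued switch needs a connection pattern in every time slot, and computing these patterns on-line becomes expensive as the number of ports $N$ grows. Path switching \cite{LeeLam} and Birkhoff-von-Neumann (BvN) switching \cite{CCH} avoid this computation by repeating a sequence of permutations prepared from the mean traffic rates. Each input/output pair, or virtual circuit (VC), then has a fixed capacity. With bursty arrivals, a VC sometimes overflows its virtual output queue (VOQ) and sometimes leaves its capacity idle.

Zhang, Ye, Lee, Yan and Hu \cite{ZYLYH} proposed the deflection-compensated BvN (D-BvN) switch to set these two effects against each other. An overflow packet waits in a throttle buffer, crosses the fabric on any idle VC, and tries again from another input. Their main theorem concerns independent and identical on-off sources with load $\rho$, mean rate $\bar\lambda$, transition rates $\alpha,\beta$ and burstiness $b=1/(\alpha+\beta)$. It states that the VOQ size
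\begin{equation}
\dot K=b\bar\lambda\left[\frac{\alpha}{\beta}\left(\frac{\rho}{1-\rho}-1\right)-1\right]\label{Kdot}
\end{equation}
gives 100\% throughput of offered load under an \emph{ideal deflection} assumption. Traffic is treated as a fluid, the deflected traffic entering each VC is taken to be constant, and spare capacity is taken to be available whenever it is needed. In their simulations, a loss rate of $10^{-5}$ required between $1.5\dot K$ and $2\dot K$.

This leaves open what can be proved for a finite switch with indivisible packets, and whether a different deflection rule needs less buffer. We answer both questions for uniform traffic.

\subsection{Previous work on indirect routing over a fixed schedule}
The load-balanced BvN switch \cite{CLJ} sends all packets through intermediate ports, so that each packet needs two crossings. RotorNet \cite{Rotor} runs a round-robin schedule, prefers the direct path, and negotiates two-hop forwarding over spare capacity. Later theory for such fabrics studies throughput against latency \cite{ORN} or buffer size \cite{Mars} under worst-case demand matrices. For bursty stochastic traffic near full load, we know of no improvement on (\ref{Kdot}) and no lower bound that covers all deflection rules.

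Two of our tools come from other problems. Kelly \cite{Kelly} bounds the performance of dynamic routing by one control problem per link, with the links coupled only through mean flows. Our lower bound follows this plan. Blikstad, Svensson, Vintan and Wajc \cite{BSVW} round fractional matchings on-line by rescaling the weights of the surviving resources so that they form martingales, and by refusing steps that would make a weight too large. We adapt their device to the reservation of two-hop paths.

\subsection{Our approach in this paper}
In the D-BvN switch of \cite{ZYLYH}, deflected packets compete with fresh packets for VOQ space, and thereby cause further overflow. Our rule, called \emph{reserved deflection}, breaks this loop. The admission of fresh packets ignores deflected traffic, and an overflow packet reserves both of its hops at once, paying with credits earned from past idle slots.

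For on-off sources with peak rate $\hat\lambda$ and VC capacity $C=1/N$, define
\begin{equation}
L=\frac{b(\hat\lambda-C)}{1-\rho},\quad \gamma=\frac{\beta(\hat\lambda-C)}{\alpha C},\quad K^*=L\ln^+(2\gamma),\label{Kstar}
\end{equation}
where $\ln^+y=\max\{\ln y,0\}$. We call $L$ the burst scale. Our results assume independent and identical sources, and are as follows.
\begin{itemize}
\item For on-off sources, the minimum VOQ size of a large switch is $K^*$, to within a few packets at fixed load and burst size. The lower bound covers every causal rule and every traffic-independent schedule, with a throttle buffer of size $o(N)$ (Theorem \ref{thm2}).
\item If $\hat\lambda\ge(1+\eta)C$, a VOQ size of $K^*+\eta L+15$ makes the loss decay exponentially in $N$, at a rate that depends on $\eta$ alone and not on load or burstiness (Theorem \ref{thm2}).
\item For general stationary sources with an exponential moment per frame, the threshold of the round-robin switch without a throttle buffer is determined by a single isolated queue (Theorem \ref{thm1}).
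\item For on-off sources with $\gamma>1/2$ and $\hat\lambda\ge(1+\eta)C$, the minimum throttle buffer for every VOQ size, and the minimum mean delay, are determined for large $N$ up to $O(\eta L+1)$ packets per VC (Theorem \ref{thm3}).
\end{itemize}
In heavy traffic, with $\hat\lambda/C$ bounded away from one, the optimal VOQ size and delay are $\ln2\approx0.69$ and $2(1-\ln2)\approx0.61$ times the values that \cite{ZYLYH} obtains under ideal deflection.

Section \ref{overview} describes the switch and the new rule. Section \ref{buffer} determines the minimum VOQ size. Section \ref{delay} treats the throttle buffer and the delay, and Section \ref{conclusion} concludes. The three longer proofs are in the appendices.

\section{Preliminaries and Overview}\label{overview}
Slot $n$ is the time interval $(n-1,n]$. A \emph{schedule} gives a permutation for each slot and is independent of the traffic. If it connects input $i$ to output $j$, then VC$_{ij}$ receives a \emph{token} at the end of the slot and may carry one packet. A packet that reaches an output $j$ other than its destination is fed back to input $j$ just after the token. The \emph{round-robin} schedule connects $i$ to $i+n\bmod N$, and so gives each VC one token in every \emph{frame} of $N$ slots. We assume $N\ge3$.

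Each VOQ holds $K$ packets, and each input has a shared throttle buffer of $B$ packets. Both sizes are finite. A packet written into VOQ$_{ij}$ whose destination is not $j$ is \emph{committed}: unless it is dropped, its next crossing is over VC$_{ij}$. The case $K=0$ describes a fully shared input memory.

A \emph{deflection rule} decides how packets are stored, sent and dropped. It may be randomized, and may know the whole schedule and the past and present states of all sources. It may not use future traffic, and it may not code or split packets. The rule of \cite{ZYLYH} is an example.

The $N^2$ sources are independent, identically distributed and stationary under shifts by whole slots. Each emits packets one at a time, at non-integer instants, with mean rate $\bar\lambda=\rho C$, where $0<\rho<1$.

An \emph{on-off source} has a stationary Markov state $S(t)\in\{0,1\}$, which leaves $1$ at rate $\alpha$ and leaves $0$ at rate $\beta$. It generates fluid at rate $\hat\lambda S(t)$, where $C<\hat\lambda\le1$, so that $\bar\lambda=b\beta\hat\lambda$. It emits a packet whenever $\phi+\hat\lambda\int_0^tS(s)\,ds$ crosses an integer, where $\phi$ is an independent uniform variable on $[0,1)$. This is the source of \cite{ZYLYH}, cut into packets.

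The switch starts empty. Its loss probability and mean delay are
\begin{align*}
P_l&=\limsup_{H\to\infty}\frac{E[\text{packets dropped in }[0,H]]}{N^2\bar\lambda H},\\
\bar D&=\limsup_{H\to\infty}\frac{\int_0^HE[\text{packets in the switch at }t]\,dt}{N^2\bar\lambda H}.
\end{align*}

Reserved deflection uses the round-robin schedule and the following parameters:
\begin{description}
\item[$K_0$] counter size, a positive integer
\item[$T$] number of frames in an \emph{epoch}
\item[$R$] credit limit, a positive integer
\item[$\zeta$] slack, with $0<\zeta\le1/32$
\end{description}
The procedure has four steps.

\emph{Step 1 (admission).} Each VC keeps a counter $z\in\{0,\dots,K_0\}$, initially zero. A fresh packet that finds $z<K_0$ joins its own VOQ and increments $z$. Otherwise it \emph{overflows}. A token decrements $z$ if $z>0$, and is otherwise called \emph{free}. Deflected packets never change $z$.

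\emph{Step 2 (credits).} A VC that has $F$ free tokens in an epoch earns $\min\{F,R\}$ credits, valid during the next epoch only. Independent fair coins mark each credit as first-hop or second-hop. Let $r_{ij}$ and $r'_{ij}$ be the unspent credits of the two kinds at VC$_{ij}$. Two scale factors $g_{ij},g'_{ij}$ are reset to one at the start of each epoch, and the \emph{weights} are
\[u_{ij}=r_{ij}/g_{ij},\qquad v_{ij}=r'_{ij}/g'_{ij}.\]

\emph{Step 3 (reservation).} When a packet of VC$_{ik}$ overflows, compute $Z_{ik}=\sum_{j\ne i,k}u_{ij}v_{jk}$ and, for each $j\ne i,k$, the proposed scale factors
\begin{equation}
g_{ij}-v_{jk}/Z_{ik},\qquad g'_{jk}-u_{ij}/Z_{ik}.\label{update}
\end{equation}
If $Z_{ik}=0$ or some proposed value is below $\zeta$, drop the packet and change nothing. Otherwise choose a port $J$ with $\Pr\{J=j\}=u_{ij}v_{jk}/Z_{ik}$, adopt all the proposed values, and decrement $r_{iJ}$ and $r'_{Jk}$. Simultaneous overflows are processed in a fixed order.

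\emph{Step 4 (forwarding).} The packet joins VOQ$_{iJ}$ and, after its first crossing, VOQ$_{Jk}$. A VC sends a packet at every token at which it has one. Deflected packets on their first hop have priority, and each of the two priority classes is served in order of arrival.

Thus no packet is deflected twice. Step 3 takes $O(N)$ operations per overflow packet, and involves only the VCs of input $i$ and output $k$. We treat this exchange of information as instantaneous and do not charge it to the fabric.

\section{Minimum VOQ Size of D-BvN Switches}\label{buffer}

\subsection{Analysis of VOQ behavior}
The counters of different VCs are independent. A counter started from zero further in the past is larger at a given time, and it takes finitely many values. It therefore converges in total variation to a periodic steady state, as in Loynes' construction \cite{Loynes}. Let $\delta(K_0)$ be its mean number of overflows per frame in that state. By conservation, the mean number of free tokens per frame is $1-\rho+\delta(K_0)$. Each overflow needs two free tokens, so the natural threshold is $\delta(K_0)=1-\rho$.

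For on-off sources we also use the fluid queue $x(t)$ that is fed by the same source, is served at constant rate $C$, has size $K'$, and starts empty. Its overflow rate and stationary law are standard, and are given in \cite[Appendices A and B]{ZYLYH}. In the notation (\ref{Kstar}) they read
\begin{align}
\Delta(K')&=(C-\bar\lambda)\frac{\gamma}{e^{K'/L}-\gamma},\label{Delta}\\
\Pr\{x\le y\}&=\frac{1-\rho e^{-y/L}}{1-\gamma e^{-K'/L}},\quad0\le y<K'.\label{law}
\end{align}
If $\gamma>1/2$, then $\Delta(K^*)=C-\bar\lambda$. For any $\gamma$ and $0<\eta\le1/2$,
\begin{equation}
N\Delta(K^*+\eta L)\le\frac{1-\rho}{2e^\eta-1}\le(1-\eta)(1-\rho).\label{slack}
\end{equation}

For a time interval $I$, let $X(I)$ be the number of fresh arrivals minus the number of round-robin tokens of a VC. Let $\tilde X(I)=\int_I(\hat\lambda S-C)\,dt$ be its fluid counterpart. Arrivals and tokens each have a rounding error of at most one, so
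\begin{equation}
|X(I)-\tilde X(I)|\le2.\label{round}
\end{equation}

\begin{lemma}\label{single}
The number of overflows of a counter in $[0,H]$ equals
\begin{equation}
\max\sum_m\big(X(I_m)-K_0\big),\label{var}
\end{equation}
where the maximum is over finite families of disjoint subintervals of $[0,H]$. For on-off sources, $\delta(K_0)\le N\Delta(K_0-2)$ if $K_0\ge2$. Moreover, if $K'\le K_0$, then
\begin{equation}
z(t)\le x(t)+K_0-K'+2.\label{zx}
\end{equation}
\end{lemma}
\begin{IEEEproof}
A queue that never holds more than $K_0$ packets must discard at least $X(I)-K_0$ during $I$. For the counter, equality holds on the interval from the start of a busy period to the last overflow in that period. This proves (\ref{var}). The same argument applies to the fluid queue, and (\ref{round}) then gives the bound on $\delta$.

For (\ref{zx}), go back from $t$ to the last moment at which $z=0$ or $x=K'$. At that moment $z-x\le K_0-K'$. Afterwards there is no free token and no fluid overflow, so $z-x$ grows by at most $2$, by (\ref{round}).
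\end{IEEEproof}

Although credits come from tokens that have already passed, spending them takes little extra space.

\begin{lemma}\label{space}
Under reserved deflection, the number $q(t)$ of packets waiting for a VC satisfies $q(t)\le z(t)+3R$. This remains true if further packets are dropped without changing counters or credits.
\end{lemma}
\begin{IEEEproof}
A VC earns at most $T$ credits per epoch and has $T$ tokens per epoch. By induction and the priority in Step 4, a deflected packet completes its first hop by the end of the epoch after its overflow. Hence a deflected packet that joins a VOQ in epoch $n$ uses a credit that this VC earned in epoch $n-1$ or $n-2$.

Consider the events at the VC since its queue was last empty. Every token among them carries a packet. Comparison with Step 1 gives
\[q(t)\le z(t)+\#\{\text{deflected arrivals}\}-\#\{\text{free tokens}\}.\]
If these events span epochs $n_1,\dots,n_2$, the deflected arrivals use credits earned in epochs $n_1-2,\dots,n_2-1$. The free tokens include all those of the epochs strictly between $n_1$ and $n_2$. The difference is therefore at most three epochs' credits.
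\end{IEEEproof}

Now consider an arbitrary rule and schedule. Let $y_{ik}(t)$ be the number of packets of VC$_{ik}$ that are at input $i$, have never crossed the fabric, and are not committed. Such packets are in VOQ$_{ik}$ or in the throttle buffer, so
\begin{equation}
\sum_k(y_{ik}-K)^+\le B.\label{yB}
\end{equation}
A packet is \emph{diverted} if it leaves this class, possibly on arrival, in any way other than by crossing VC$_{ik}$. Let $U_{ik}(H)$ count the diversions up to time $H$.

\begin{lemma}\label{budget}
For every rule and schedule,
\[\limsup_{H\to\infty}\frac{1}{N^2H}\sum_{i,k}E[U_{ik}(H)]\le C-\bar\lambda+2\bar\lambda P_l.\]
\end{lemma}
\begin{IEEEproof}
Suppose that in $[0,H]$ a total of $A$ packets arrive, $U$ are diverted and $Q$ are dropped. Apart from the boundedly many packets still stored, $A-U$ packets have used one token each, and $U-Q$ have used at least two. Hence $A+U-2Q\le NH+O(1)$. Take expectations and divide by $N^2H$.
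\end{IEEEproof}

\subsection{Deflection without the ideal assumption}
Let $F$ and $V$ be the steady-state numbers of free tokens and of overflows of a VC in one epoch. The next lemma takes the place of the ideal deflection assumption. It is proved in Appendix \ref{appA}.

\begin{lemma}\label{loss}
Let $0<\omega\le1$. Suppose that for every VC:
\begin{itemize}
\item[(i)] $\delta(K_0)\le(1-16\zeta)(1-\rho)$;
\item[(ii)] $E[\min\{F,R\}]\ge(1-\zeta)E[F]$;
\item[(iii)] $(1-\rho)T\ge2\omega R$ and $E[e^{\omega V/R}]\le2$.
\end{itemize}
Then reserved deflection with $K\ge K_0+3R$ and $B=0$ satisfies
\begin{equation}
P_l\le\frac{1-\rho}{\rho}\cdot\frac{2N}{\omega^2}\exp\left(-\frac{\zeta^4\omega^5N}{8}\right).\label{Pl}
\end{equation}
\end{lemma}

Our first theorem makes no assumption on how the arrivals of a source are correlated from frame to frame.

\begin{theorem}\label{thm1}
Consider the round-robin switch with $B=0$ and independent, identically distributed, stationary sources. Let $A$ be the number of arrivals from one source in one frame.
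\begin{itemize}
\item[(a)] Suppose that $\delta(K_0)\le(1-16\zeta)(1-\rho)$, and that $E[e^{\omega A}]\le2$ with $0<\omega\le(1-\rho)/2$. Then reserved deflection with VOQ size $K_0+3$ satisfies (\ref{Pl}).
\item[(b)] Every rule with VOQ size $K\ge1$ has
\[P_l\ge\frac{\delta(K)-(1-\rho)}{2\rho}.\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
For (a), take $T=R=1$ in Lemma \ref{loss}. Then $F\le1$ and $V\le A$, so all its hypotheses hold. For (b), we have $y_{ik}\le K$ by (\ref{yB}), so at least $X(I)-K$ packets are diverted in any interval $I$. By (\ref{var}), the diversion rate of each VC is at least $\delta(K)/N$. Now apply Lemma \ref{budget}.
\end{IEEEproof}

\subsection{The threshold for on-off traffic}
For $\gamma>1/2$, let $\Phi(a)=E[(x-a)^+]$, where $x$ is the stationary fluid queue of size $K^*$. By (\ref{law}), $\Pr\{x>y\}=2\rho e^{-y/L}-1$ for $0\le y<K^*$. Hence
\begin{equation}
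\Phi(a)=2\rho L\left(e^{-a/L}-\frac1{2\gamma}\right)-(K^*-a)\label{Phi}
\end{equation}
for $0\le a\le K^*$, and $\Phi(a)=0$ for larger $a$. The function $\Phi$ is 1-Lipschitz and is positive on $[0,K^*)$. Put
\[\Gamma=\frac{2\rho(K^*+b\hat\lambda)}{1-\rho}.\]
The next lemma, proved in Appendix \ref{appC}, says that no rule with small loss keeps a backlog appreciably below that of this fluid queue.

\begin{lemma}\label{lower}
For on-off sources with $\gamma>1/2$, every rule and schedule, and every $a\ge0$,
\begin{multline*}
\liminf_{H\to\infty}\frac1{N^2H}\sum_{i,k}\int_0^HE[(y_{ik}(t)-a)^+]\,dt\\
\ge\Phi(a+2)-\Gamma P_l.
\end{multline*}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm2}
For each $\eta\in(0,1/2]$ there is a constant $c>0$, depending only on $\eta$, such that the following holds for every $N\ge3$ and all independent and identical on-off sources.
\begin{itemize}
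\item[(a)] If $\hat\lambda\ge(1+\eta)C$, reserved deflection with $B=0$ and $K\ge K^*+\eta L+15$ achieves
\begin{equation}
P_l\le\frac{1-\rho}{c\rho}\,e^{-cN}.\label{main}
\end{equation}
\item[(b)] If $L\le1/\eta$ and $\rho\le1-\eta$, it achieves (\ref{main}) with $B=0$ and $K\ge\lceil K^*\rceil+6$.
\item[(c)] If $\gamma>1/2$, every deflection rule, with every traffic-independent schedule, has
\[P_l\ge\frac{\Phi(K+2)-B/N}{\Gamma}.\]
\end{itemize}
In (a) and (b), the fraction of packets deflected is below $(1-\rho)/\rho$, and none is deflected twice.
\end{theorem}
\begin{IEEEproof}
For (a), choose
\begin{equation}
\begin{aligned}
R&=\max\{3,\lceil\eta L/4\rceil\},&K_0&=\lceil K^*\rceil+R+2,\\
\zeta&=\eta/64,&\kappa&=(\eta\zeta/150)^2,\\
T&=\lceil\kappa R/(1-\rho)\rceil,&\omega&=\kappa/2.
\end{aligned}\label{param}
\end{equation}
Then $K_0+3R\le K^*+\eta L+15$. Hypothesis (i) of Lemma \ref{loss} follows from Lemma \ref{single} and from (\ref{slack}) with $\eta/4$ in place of $\eta$. The first half of (iii) holds by the choice of $T$. Appendix \ref{appB} verifies (ii) and the second half of (iii). Since $\zeta$ and $\omega$ depend only on $\eta$, (\ref{Pl}) implies (\ref{main}).

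For (b), take $K_0=\lceil K^*\rceil+3$, $\zeta=\eta/16$ and $\omega=\eta/4$. As $K_0-2\ge K^*+\eta L$, Lemma \ref{single} and (\ref{slack}) give the required bound on $\delta(K_0)$. Let $x_\infty$ be the stationary fluid queue with an unlimited buffer. By (\ref{law}), $\Pr\{x_\infty>y\}=\rho e^{-y/L}$. The arrivals in a frame satisfy $A\le2+x_\infty$, with $x_\infty$ taken at the end of the frame. Thus $E[e^{\omega A}]\le e^{2\omega}/(1-\omega L)\le2$, and Theorem \ref{thm1}(a) applies.

Part (c) follows from Lemma \ref{lower} with $a=K$, together with (\ref{yB}). Finally, the deflected fraction is at most $\delta(K_0)/\rho$.
\end{IEEEproof}

\subsection{Comparison with the ideal deflection approximation}
Let $\pi=b\beta$ be the probability of the on state. Then $\gamma=(\rho-\pi)/(1-\pi)<\rho$, and substitution in (\ref{Kdot}) gives
\[\dot K=L\,\frac{\rho(\rho+\gamma-1)}{\gamma}.\]
If $\gamma\le1/2$, then $K^*=0$. Otherwise
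\[K^*<L(2\gamma-1)<\dot K.\]
So $K^*<\dot K$ whenever $\dot K>0$. If $\rho\to1$ with $\hat\lambda/C$ bounded away from one, then $\gamma\to1$ and
\[K^*/\dot K\to\ln2.\]
The additive constants in Theorem \ref{thm2} are measured in packets. They become negligible when bursts contain many packets, which is the regime that a fluid model describes.

As an example, take the values $\hat\lambda=0.8$, $b=2$ and $\rho=0.98$ used in \cite{ZYLYH}, and let $N\to\infty$. Then $\dot K\to76.8$ and $K^*\to53.8$. With VOQs of $60$ packets and no throttle buffer, the loss tends to zero exponentially in $N$. With VOQs of $51$ packets and $B=o(N)$, it stays bounded away from zero under every rule.

Our exponent $c$ is small, and the upper bounds give no useful numerical guarantee at a size such as $N=64$. The lower bounds apply at every $N$.

\section{Throttle Buffer and End-to-end Delay}\label{delay}

\subsection{Analysis of buffer sharing and delay}
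A throttle buffer proportional to $N$ permits VOQs smaller than $K^*$. To use it, run reserved deflection as before, keep up to $K$ of the packets waiting for a VC in its VOQ, and keep the rest in the throttle buffer. A packet that does not fit is dropped, without any change to counters or credits.

\begin{theorem}\label{thm3}
Consider independent and identical on-off sources with $\gamma>1/2$.
\begin{itemize}
\item[(a)] Every rule, with every traffic-independent schedule, satisfies
\begin{align*}
B/N&\ge\Phi(K)-2-\Gamma P_l,\\
\bar\lambda\bar D&\ge\Phi(0)-2-\Gamma P_l.
\end{align*}
\item[(b)] Let $0<\eta\le1/2$ and $\hat\lambda\ge(1+\eta)C$. For every $K\ge0$ and
\[B/N\ge\Phi(K)+2\eta L+18,\]
reserved deflection achieves $P_l\le e^{-cN}/c$, with $c>0$ depending only on $\eta$, and
\[\bar\lambda\bar D\le\Phi(0)+\eta L+17.\]
This delay bound also holds in Theorem \ref{thm2}(a).
\end{itemize}
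\end{theorem}
\begin{IEEEproof}
Part (a) follows from Lemma \ref{lower}, with $a=K$ and with $a=0$, from (\ref{yB}), and from the Lipschitz property of $\Phi$.

For (b), use the parameters (\ref{param}). Let $x_{ik}$ be the fluid queue of size $K^*$ fed by the source of VC$_{ik}$. These queues are independent, and each is stochastically smaller than its stationary version. Lemmas \ref{single} and \ref{space} give
\begin{equation}
q_{ik}(t)\le x_{ik}(t)+\eta L+17.\label{dom}
\end{equation}
Taking expectations proves the delay bound, both here and in Theorem \ref{thm2}(a).

Inequality (\ref{dom}) also holds if an arriving packet is counted before we decide whether it fits. A fluid queue grows by at most one in a slot. So no packet is refused for lack of space at input $i$ in slot $n$ unless
\[\sum_k\big(x_{ik}(n-1)-K\big)^+>N\big(\Phi(K)+\eta L\big).\]
The summands are independent, lie in $[0,L]$, and have means at most $\Phi(K)$. By Hoeffding's inequality \cite{Hoeffding}, this event has probability at most $e^{-2\eta^2N}$. At most $N+1$ packets reach an input in a slot, so these refusals add at most $(N+1)e^{-2\eta^2N}/\rho$ to $P_l$. The drops in Step 3 are still bounded by (\ref{main}). Since $\rho>\gamma>1/2$, the claim follows after decreasing $c$.
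\end{IEEEproof}

\subsection{Comparison with the ideal deflection approximation}
Theorem 2 of \cite{ZYLYH} gives a mean queueing delay $E[\dot D_q]$ under ideal deflection, which can be written as
\[\bar\lambda E[\dot D_q]=\dot K\,\frac{2\rho-1+(1-\rho)\beta/\alpha}{2\rho}.\]
By (\ref{Phi}), the optimal value of $\bar\lambda\bar D$ is, up to the errors in Theorem \ref{thm3},
\[\Phi(0)=L\big(2\rho-\rho/\gamma-\ln(2\gamma)\big).\]
As $\rho\to1$ with $\hat\lambda/C$ bounded away from one, these two quantities are asymptotic to $L/2$ and $(1-\ln2)L$. Their ratio tends to $2(1-\ln2)$. The same function $\Phi$ describes the memory: a fully shared input buffer needs about $(1-\ln2)NL$ packets, whereas dedicated VOQs need about $NL\ln2$ in total.

\section{Conclusion}\label{conclusion}
Under uniform on-off traffic, the VOQ requirement of a large D-BvN switch is set by one condition: the overflow of a queue fed by fresh traffic alone must not exceed the capacity margin of its VC. Reserved deflection attains the resulting threshold $K^*$ with indivisible packets and without an ideal deflection assumption, and no causal rule on a traffic-independent schedule does appreciably better. The price is signaling for each overflow packet. We have not shown that the simpler rule of \cite{ZYLYH} attains $\dot K$. Non-uniform traffic, and sharp bounds for moderate $N$, also remain open.

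\appendices
\section{Analysis of the reservation step}\label{appA}
We prove Lemma \ref{loss}. By Lemma \ref{space}, packets are dropped only in Step 3. It is enough to bound the expected loss in one steady-state epoch, because the counters converge in total variation and the loss is dominated by the number of arrivals.

Call each overflow in the epoch a \emph{request}, and let $V_{ik}$ be the number of requests of VC$_{ik}$. Put
\begin{gather*}
\mu=E[F]/2,\qquad m=\mu/R,\qquad W=R/\zeta,\\
s=\zeta\omega^3/2,\qquad Z_0=(1-5\zeta)N\mu^2.
\end{gather*}
The mean $E[F]=T(1-\rho+\delta(K_0))$ is the same for all VCs. The hypotheses give $\omega\le m\le1$, $\mu\le(1-\rho)T$ and $E[V]\le(1-8\zeta)\mu$. Every initial credit count $r_{ij}$ or $r'_{ij}$ has mean in $[(1-\zeta)\mu,\mu]$. The triples $(r_{ij},r'_{ij},V_{ij})$ of different VCs are independent.

Comparing power series gives $e^{sy}\le1+sy+(s/\omega)^2e^{\omega y}$ for $y\ge0$. Therefore
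\begin{equation}
E[e^{sV/R}]\le1+(1-7\zeta)sm.\label{mgf}
\end{equation}

The sequence of requests does not depend on the choices made in Step 3. In the martingale statements below, we condition on this sequence and on the initial credits, and we index time by requests. All weights stay in $[0,W]$. If a request of VC$_{ik}$ is accepted, then for $j\ne i,k$ the conditional mean of the new $u_{ij}$ is
\[\frac{r_{ij}-u_{ij}v_{jk}/Z_{ik}}{g_{ij}-v_{jk}/Z_{ik}}=u_{ij},\]
and likewise for $v_{jk}$. Acceptance is decided before $J$ is drawn. Hence every weight is a martingale.

\emph{1) The sums $Z_{ik}$ stay large.} Fix $(i,k)$, put $\theta=s/4$, and define
\[\Pi=\prod_{j\ne i,k}\big(1-\theta u_{ij}v_{jk}/W^2\big).\]
A request of another VC changes at most one of the two weights in each factor, so the conditional mean of each factor is preserved. Factor $j$ becomes some $a_j>0$ if $J\ne j$, and becomes $a_j+d_j$ with $d_j\ge0$ if $J=j$. With $p_j=\Pr\{J=j\}$, the conditional mean of the new product is
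\[\Big(\prod_ja_j\Big)\Big(1+\sum_j\frac{p_jd_j}{a_j}\Big)\le\prod_j(a_j+p_jd_j)=\Pi.\]

At a request of VC$_{ik}$ itself, only factor $J$ can increase. Each of its two weights falls by at most $1/\zeta=W/R$, so their product falls by at most $2W^2/R$. All factors are at least $1/2$, so $\Pi$ is multiplied by at most $1+4\theta/R\le e^{s/R}$.

Let $V'$ be the number of requests of VC$_{ik}$ still to come. We have shown that $\Pi e^{sV'/R}$ is a nonnegative supermartingale. The VCs $(i,k)$, $(i,j)$ and $(j,k)$, for $j\ne i,k$, are all distinct. By independence and (\ref{mgf}), the unconditional initial mean is at most
\[(1+sm)\exp\big(-\theta\zeta^2m^2[(1-2\zeta)N-2]\big).\]
On the other hand, $1-y\ge e^{-y/(1-\theta)}$ for $0\le y\le\theta$, and $\theta\le\zeta$. Thus $Z_{ik}<Z_0$ implies
\[\Pi\ge\exp\big(-\theta\zeta^2m^2(1-4\zeta)N\big).\]
The maximal inequality for nonnegative supermartingales now gives
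\begin{equation}
\Pr\{Z_{ik}<Z_0\text{ at some time}\}\le2e^{-s\zeta^3m^2N/2}.\label{bad1}
\end{equation}

\emph{2) The total charges stay small.} Fix $i\ne j$. For $k\ne j$, let $Y^{(k)}$ be the sum, over the requests of VC$_{ik}$, of the value of $v_{jk}$ just before the request. Put $Y_{ij}=\sum_{k\ne j}Y^{(k)}$. Since $0\le Y^{(k)}\le WV_{ik}$, convexity gives
\begin{equation}
e^{sY_{ij}/(RW)}\le\prod_{k\ne j}\left(1+\big(e^{sV_{ik}/R}-1\big)\frac{Y^{(k)}}{WV_{ik}}\right),\label{prod}
\end{equation}
where a factor with $V_{ik}=0$ is read as one.

During the epoch, evaluate each $Y^{(k)}$ by using the current $v_{jk}$ for the requests not yet processed. This makes $Y^{(k)}$ a sum of stopped martingales, with initial value $V_{ik}r'_{jk}$. A request changes $v_{jk}$ for at most one $k$, namely its own output. Only one factor changes at a time, so the product in (\ref{prod}) is a martingale.

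The VCs $(i,k)$ and $(j,k)$, for $k\ne j$, are all distinct. By (\ref{mgf}), the mean of the product is at most $\exp((1-7\zeta)s\zeta m^2N)$. Since $(1-\zeta)Z_0\ge(1-6\zeta)N\mu^2$, Markov's inequality gives
\begin{equation}
\Pr\{Y_{ij}>(1-\zeta)Z_0\}\le e^{-s\zeta^2m^2N}.\label{bad2}
\end{equation}
For $j\ne k$, define $Y'_{jk}$ symmetrically, by summing $u_{ij}$ over the requests of VC$_{ik}$ with $i\ne j$. It satisfies the same bound.

\emph{3) The loss.} Suppose that none of the events in (\ref{bad1}) and (\ref{bad2}) occurs, including those for $Y'$. By (\ref{update}), every proposed value of $g_{ij}$ is at least $1-Y_{ij}/Z_0\ge\zeta$, and the same holds for $g'_{jk}$. So no request is dropped. The probability of a drop anywhere in the epoch is therefore at most
\[p=4N^2\exp(-\zeta^4\omega^5N/4).\]
Hypothesis (iii) gives $E[V^2]\le2R^2/\omega^2$ and $R\le(1-\rho)T/(2\omega)$. By the Cauchy--Schwarz inequality, a VC loses on average at most
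\[\sqrt{pE[V^2]}\le(1-\rho)T\,\frac{\sqrt2N}{\omega^2}\,e^{-\zeta^4\omega^5N/8}\]
packets in the epoch. Dividing by its mean number of arrivals $\rho T$ proves (\ref{Pl}).

\section{Epoch estimates for on-off sources}\label{appB}
We verify that $E[\min\{F,R\}]\ge(1-\zeta)E[F]$ and $E[e^{\omega V/R}]\le2$ for the parameters (\ref{param}). Note that $L\le4R/\eta$.

\emph{1) The case $1-\rho\ge\kappa$.} Here $F\le T\le R$, which gives the first bound. Also $V\le T+1+x_\infty$, where $x_\infty$ is the stationary unlimited fluid queue at the end of the epoch. Since $\omega\le\eta/16$,
\[E[e^{\omega V/R}]\le\frac{e^{2\omega}}{1-4\omega/\eta}\le2.\]

\emph{2) The case $1-\rho<\kappa$.} Here $(1-\rho)T\le2\kappa R$. Put $\sigma=b\hat\lambda$ and $\xi=\sqrt\kappa/\eta=\zeta/150$. The assumption $\hat\lambda\ge(1+\eta)C$ gives $\sigma\le2(1-\rho)L/\eta$. Hence
\[\sigma\le8\xi^2R,\quad\sigma T\le16\xi^2R^2,\quad(1-\rho)T\le2\xi^2R.\]
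From either initial state of the source,
\begin{equation}
M(t)=\sigma\big(S(t)-S(0)\big)+\int_0^t\big(\hat\lambda S(t')-\bar\lambda\big)\,dt'\label{mart}
\end{equation}
is a martingale, as is seen by applying the generator to $S$. It has a jump of size $\sigma$ at each transition. The mean number of transitions by time $NT$ is at most $1+2\beta NT$, and $\sigma\beta=\bar\lambda\le1/N$. Thus $E[M(NT)^2]\le\sigma^2+2\sigma T$.

Every subinterval $I$ of $[0,NT]$ has $|\tilde X(I)|\le\Omega$, where
\[\Omega=2\sup_{t\le NT}|M(t)|+\sigma+(1-\rho)T.\]
Doob's $L^2$ inequality gives
\[E[\Omega]\le4\sqrt{\sigma^2+2\sigma T}+10\xi^2R\le50\xi R.\]
So $\Pr\{\Omega\ge R/3\}\le\zeta$. Now use (\ref{round}), $R\ge3$ and the strong Markov property. In the window of length $NT$ after any stopping time, with conditional probability at least $1-\zeta$, all subintervals satisfy $|X(I)|<R$.

Such a window cannot contain both a free token and an overflow. Otherwise, between two successive events of opposite kinds, we would have $|X(I)|=K_0\ge R$. If only one kind occurs, the number of such events equals $|X(I)|$, where $I$ runs from the first to the last of them. So the window contains fewer than $R$ free tokens and fewer than $R$ overflows.

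Starting the window at the $n$th free token of the epoch gives $\Pr\{F\ge n+R\}\le\zeta\Pr\{F\ge n\}$. Summing over $n\ge1$ yields $E[(F-R)^+]\le\zeta E[F]$, which is the first bound. Starting it at the beginning of the epoch, and then at every $R$th overflow, gives $\Pr\{V\ge nR\}\le\zeta^n$. Therefore
\[E[e^{\omega V/R}]\le\frac{e^\omega}{1-\zeta e^\omega}\le2.\]

\section{Lower bound on the backlog}\label{appC}
We prove Lemma \ref{lower}. Fix a VC and omit its indices. Let $x$ be the fluid queue of size $K^*$ fed by its source, and let $U^*$ be the cumulative overflow of $x$. Let $\chi(t)$ be one if the schedule connects the VC in the slot containing $t$, and zero otherwise.

Suppose that $x(t)>a+2$, and let $t_0$ be the last time before $t$ at which $x=0$. During $(t_0,t]$, the number of packets that arrive is at least the amount of fluid minus one. The number of tokens is at most $1+\int_{t_0}^t\chi$. Comparing the balance equations of $y$ and $x$ gives
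\[y(t)+2-x(t)\ge\int_{(t_0,t]}\big[dU^*-dU+(C-\chi)\,ds\big].\]
At every time we also have
\[(y-a)^+-(x-a-2)^+\ge\mathbf 1\{x>a+2\}\,(y+2-x).\]
Let $\Psi(s)$ be the length of the set of $t\in[s,H]$ such that $x(t)>a+2$ and $x>0$ throughout $[s,t]$. Integrating over $t$ and exchanging the order of integration, we obtain
\begin{multline}
\int_0^H\big[(y-a)^+-(x-a-2)^+\big]\,dt\\
\ge\int_0^H\Psi(s)\big[dU^*(s)-dU(s)+(C-\chi(s))\,ds\big].\label{dual}
\end{multline}

Given the history up to $s$, the mean of $\Psi(s)$ is a function $\psi_{H-s}(x(s),S(s))$. This function is largest at the state $(K^*,1)$. Indeed, two sources can be coupled so that the one started in the on state is on whenever the other is, and their queues then stay ordered. Put $\Lambda_t=\psi_t(K^*,1)$. As $t\to\infty$, it increases to a limit $\Lambda$, which is at most the mean time for $x$ to empty from $(K^*,1)$.

By (\ref{mart}), the process $x(t)+b\hat\lambda S(t)+(C-\bar\lambda)t$ is a supermartingale until $x$ empties. Optional stopping gives
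\begin{equation}
\Lambda\le\frac{K^*+b\hat\lambda}{C-\bar\lambda}.\label{Lam}
\end{equation}

We now take expectations in (\ref{dual}) and treat the three terms on the right.

\emph{1) Fluid overflow.} The process $U^*$ increases only in the state $(K^*,1)$. For each fixed $t_1<H$, this term is therefore at least $\Lambda_{t_1}E[U^*(H-t_1)]$. After division by $H$, its lower limit is at least $\Lambda\Delta(K^*)=\Lambda(C-\bar\lambda)$.

\emph{2) Diversions.} The rule does not see future traffic, so diversions occur at stopping times of a filtration in which the source is Markov. The strong Markov property gives $E[\int\Psi\,dU]\le\Lambda E[U(H)]$.

\emph{3) Schedule.} The variable $\Psi(s)$ depends only on the source. It is thus independent of $\chi(s)$ and has the same mean for all VCs. Exactly $N=N^2C$ VCs are connected in each slot, so this term sums to zero over the VCs.

Sum (\ref{dual}) over all VCs and divide by $N^2H$. The time average of $E[(x-a-2)^+]$ tends to $\Phi(a+2)$. By Lemma \ref{budget}, the lower limit in Lemma \ref{lower} is at least
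\[\Phi(a+2)+\Lambda(C-\bar\lambda)-\Lambda\big(C-\bar\lambda+2\bar\lambda P_l\big).\]
Finally, (\ref{Lam}) gives $2\Lambda\bar\lambda\le\Gamma$, which completes the proof.

\begin{thebibliography}{11}
\bibitem{LeeLam} T. T. Lee and C. H. Lam, ``Path switching: A quasi-static routing scheme for large-scale ATM packet switches,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 15, 1997.
\bibitem{CCH} C.-S. Chang, W.-J. Chen, and H.-Y. Huang, ``Birkhoff-von Neumann input buffered crossbar switches,'' in \emph{Proc. IEEE INFOCOM}, 2000.
\bibitem{ZYLYH} J. Zhang, T. Ye, T. T. Lee, F. Yan, and W. Hu, ``Birkhoff-von-Neumann switches with deflection-compensated mechanism,'' arXiv:1308.4280, 2013.
\bibitem{CLJ} C.-S. Chang, D.-S. Lee, and Y.-S. Jou, ``Load balanced Birkhoff-von Neumann switches, part I: One-stage buffering,'' \emph{Comput. Commun.}, vol. 25, 2002.
\bibitem{Rotor} W. M. Mellette, R. McGuinness, A. Roy, A. Forencich, G. Papen, A. C. Snoeren, and G. Porter, ``RotorNet: A scalable, low-complexity, optical datacenter network,'' in \emph{Proc. ACM SIGCOMM}, 2017.
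\bibitem{ORN} D. Amir, T. Wilson, V. Shrivastav, H. Weatherspoon, R. Kleinberg, and R. Agarwal, ``Optimal oblivious reconfigurable networks,'' in \emph{Proc. ACM STOC}, 2022.
\bibitem{Mars} V. Addanki, C. Avin, and S. Schmid, ``Mars: Near-optimal throughput with shallow buffers in reconfigurable datacenter networks,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol. 7, 2023.
\bibitem{Kelly} F. P. Kelly, ``Bounds on the performance of dynamic routing schemes for highly connected networks,'' \emph{Math. Oper. Res.}, vol. 19, 1994.
\bibitem{BSVW} J. Blikstad, O. Svensson, R. Vintan, and D. Wajc, ``Online edge coloring is (nearly) as easy as offline,'' in \emph{Proc. ACM STOC}, 2024; arXiv:2402.18339.
\bibitem{Loynes} R. M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 58, 1962.
\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
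\end{thebibliography}

\end{document}
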